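# Optimal Growth Models with Returns Unbounded Below: An Exact Condition for the Continuity of the Value Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider discounted growth models with utility $u$, $u(0)=-\infty$, free disposal, and returns to scale of degree at most $d\ge 1$. The models satisfy the existence assumptions of Le Van and Morhaim and have finite value at every nonzero stock. They need not be convex. With at least two capital goods, we prove a dichotomy governed by an explicit condition on $u$, $d$ and the discount factor $\beta$. If the condition holds, every value function in the class is continuous. If it fails, every bounded, nondecreasing, upper semi-continuous function on a compact set of strictly positive stocks is, up to a constant, the restriction of a value function. The condition is $\beta d<1$ for logarithmic utility, and $d=1$ for power utility with a negative exponent. With one capital good the value function is always continuous. For logarithmic utility we determine all restrictions of value functions to such compact sets, for every $\beta$, $d$ and number of goods.

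## 1 Introduction

In a discounted growth model with bounded and continuous returns, the value function is continuous. When zero consumption has utility $-\infty$, the question is more delicate. Le Van and Morhaim [12] prove under general assumptions that optimal paths exist and that the value function $V$ is upper semi-continuous. To obtain continuity they add one of three assumptions: a constant lower bound on $V$ (H9), a scaling property that requires non-increasing returns (H10), or a continuous minorant of $V$ satisfying a transversality condition (H11).

It is natural to ask whether anything of this kind is needed. The discontinuous example in [12] does not settle the matter, since it has no free disposal and its value is $-\infty$ at some positive stocks. One might hope that finiteness and free disposal are enough. One might at least hope to extend (H10) to increasing returns, which are among the motivations of [12].

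In this paper we determine how far such improvements can go. We fix the utility function $u$, the discount factor $\beta$ and an upper bound $d$ on the degree of returns to scale. We let the technology range over all those with free disposal which satisfy the existence assumptions of [12] and have finite value away from the origin. With two or more capital goods there are only two possibilities. Either all value functions are continuous, or, on compact sets of strictly positive stocks, boundedness, monotonicity and upper semi-continuity are the only restrictions on their shape. A doubling condition (for $d=1$) or an integral test (for $d>1$) decides between the two.

For logarithmic utility, continuity extends to increasing returns of every degree $d<1/\beta$, and fails at $d=1/\beta$. For $u(c)=c^\theta/\theta$ with $\theta<0$, it fails for every $d>1$ and every $\beta$. It can also fail with non-increasing returns and a smooth, strictly concave utility function. Here failure means failure for some technology of the class. The technologies we construct are bounded and continuous, and every sufficiently small stock of the first good can be maintained forever.

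The plan is the following. Section 2 describes the model. Section 3 introduces the condition on the utility function, and Section 4 proves continuity under this condition or with one capital good. Section 5 contains the main result, the construction of a model with a prescribed value function. Section 6 treats the usual utility functions.

## 2 The Model

For $x\in\mathbb R^n$ we write $x^i$ for the coordinates and $\|x\|=\max_i|x^i|$. Vectors are ordered coordinatewise, $[0,y]=\{y':0\le y'\le y\}$, and $\mathbf 1=(1,\dots,1)$.

Throughout, $0<\beta<1$ and $d\ge1$. The function $u$ is real, continuous and strictly increasing on $(0,\infty)$, with $u(0)=\lim_{c\to0}u(c)=-\infty$. We normalize $u(1)=0$.

A *technology* is a pair $(\Gamma,\psi)$. Here $\Gamma(x)\subset\mathbb R^n_+$ is the set of stocks that can follow $x\in\mathbb R^n_+$, and $\psi(x,y)\ge0$ is the consumption obtained in passing from $x$ to $y$. Put $F=u\circ\psi$ and

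$$V(x_0)=\sup\Big\{\sum_{t=0}^\infty\beta^tF(x_t,x_{t+1}) : x_{t+1}\in\Gamma(x_t)\ \ \forall t\ge0\Big\}.$$

We denote by $\mathcal T(n,d)$ the class of technologies satisfying the following assumptions.

**(A1)** $\Gamma$ is continuous with non-empty compact values, and $\psi$ is continuous on its graph. There are $\gamma,\gamma'\ge0$ such that $\|y\|\le\gamma\|x\|+\gamma'$ whenever $y\in\Gamma(x)$.

**(A2)** If $y\in\Gamma(x)$, $x'\ge x$ and $0\le y'\le y$, then $y'\in\Gamma(x')$ and $\psi(x',y')\ge\psi(x,y)$.

**(A3)** If $y\in\Gamma(x)$ and $0<\alpha\le1$, then $\alpha^dy\in\Gamma(\alpha x)$ and $\psi(\alpha x,\alpha^dy)\ge\alpha^d\psi(x,y)$.

**(A4)** As $N\to\infty$, $\sum_{t\ge N}\beta^t\max\{0,F(x_t,x_{t+1})\}\to0$, uniformly over the feasible paths starting in any given bounded set.

**(A5)** $V(x)>-\infty$ for all $x\ne0$.

We call a technology *bounded* if $\psi$ and $\bigcup_x\Gamma(x)$ are bounded, $\Gamma(0)=\{0\}$ and $\psi(0,0)=0$. In that case (A4) is automatic.

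**Comments on the assumptions**

(A2) is free disposal. (A3) says that multiplying all inputs by $\alpha\le 1$ multiplies all outputs by at least $\alpha^d$. The case $d=1$ is that of non-increasing returns.

Our assumptions imply (H1)–(H6) of [12], with (H6) read for bounded neighborhoods. In particular (A4) is (H6) and (A5) is (H3). Bounded technologies also satisfy (H7) and (H8).

Assumption (H10) has three parts. Part (a) is the statement on $\Gamma$ in (A3) with $d=1$. Part (b) asks that $F(\alpha x,\alpha y)\ge\Phi_1(\alpha)F(x,y)+\Phi_2(\alpha)$, with $\Phi_1,\Phi_2$ continuous, $\Phi_1(1)=1$ and $\Phi_2(1)=0$. Part (c) asks that $(1-\varepsilon)y$ be feasible from all points near $x$ when $y\in\Gamma(x)$. It follows from (A2) and (A3), because $\{x':x'\ge\alpha x\}$ is a neighborhood of $x$ in $\mathbb R^n_+$ for $\alpha<1$.

We will use the following result.

**Proposition 1** ([12], Theorems 1 and 2(i)) *For every technology in $\mathcal T(n,d)$, an optimal path exists from each stock. The function $V:\mathbb R^n_+\to\mathbb R\cup\{-\infty\}$ is upper semi-continuous (u.s.c.) and satisfies $V=TV$, where*
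$$Tf(x)=\max\{F(x,y)+\beta f(y):y\in\Gamma(x)\}.$$

By (A2), $V$ is nondecreasing. By (A5), it is therefore bounded on each compact subset of $(0,\infty)^n$. Continuity will be understood for the usual topology of $\mathbb R\cup\{-\infty\}$.

## 3 A Condition on the Utility Function

The function $U(s)=-u(e^{-s})$ is an increasing homeomorphism of $\mathbb R_+$. Let $Q$ be its inverse, and for $R>1$ put

$$g_R(w)=Q(Rw)-Q(w).$$

Thus $g_R(w)$ is the fall in log-consumption that raises disutility from $w$ to $Rw$. Our condition is the following.

**(C)** *If $d=1$:* $\displaystyle\limsup_{c\to0}\frac{u(c/2)}{u(c)}<\infty$.

*If $d>1$:* $\displaystyle\int_1^\infty g_R(w)^{-\kappa}\,dw<\infty$ *for some $R>1$, where* $\displaystyle\kappa=\frac{\ln(1/\beta)}{\ln d}$.

The two cases have a common form. Define

$$E_t(R)=\{w\ge0:g_R(w)<d^t\},\qquad w_t(R)=\sup E_t(R)\in[0,\infty].$$

**Lemma 1** *Condition (C) holds if and only if $\sum_t\beta^tw_t(R)<\infty$ for some $R>1$.*

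**Proof:** Let $d=1$. Then $w_t(R)$ does not depend on $t$. It is finite exactly when $U(s+1)\le RU(s)$ for all large $s$. Since $\ln2<1<2\ln2$, such an $R$ exists exactly when $U(s+\ln2)/U(s)$ is bounded for large $s$. This is (C).

Let $d>1$, so that $\beta=d^{-\kappa}$. For $g>0$ one has

$$\beta\min\{1,g^{-\kappa}\}\le(1-\beta)\sum_{t\ge0:\ d^t>g}\beta^t\le\min\{1,g^{-\kappa}\}.$$

Writing $|\cdot|$ for Lebesgue measure and integrating, we get

$$\sum_t\beta^t|E_t(R)|<\infty\iff\int_0^\infty\min\{1,g_R(w)^{-\kappa}\}\,dw<\infty.\tag{1}$$

Suppose $\sum_t\beta^tw_t(R)<\infty$. Then both sides of (1) hold. Moreover $g_R\ge1$ beyond $w_0(R)$, and $g_R$ is continuous and positive on $[1,\infty)$. This gives (C).

Conversely, suppose (C) holds with a given $R$. If $w\in E_t(R^2)$ and $w\le w'\le Rw$, then $g_R(w')\le Q(R^2w)-Q(w)<d^t$. Hence $[w,Rw]\subset E_t(R)$, and so $(R-1)w_t(R^2)\le|E_t(R)|$. By (1), $\sum_t\beta^tw_t(R^2)<\infty$.

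Q.E.D.

Under (A3), reducing the initial stock by a factor $\alpha$ may reduce the stock at date $t$ by the factor $\alpha^{d^t}$. Condition (C) decides whether such a loss can turn a finite utility into $-\infty$.

**Proposition 2**

*(i) Assume (C). If $c_t\in(0,1]$ and $\sum_t\beta^tu(c_t)>-\infty$, then $\sum_t\beta^tu(e^{-d^t}c_t)>-\infty$.*

*(ii) Assume that (C) fails. Then there is a nonincreasing sequence $c_t\in(0,1]$, converging to $0$, such that*

$$\sum_t\beta^tu(c_t)>-\infty,\qquad\sum_t\beta^tu(\alpha^{d^t}c_t)=-\infty\quad\forall\alpha\in[0,1).\tag{2}$$

**Proof:** (i) Take $R$ as in Lemma 1. Put $s_t=-\ln c_t$ and $w=\max\{U(s_t),w_t(R)\}$. By continuity of $g_R$ we have $g_R(w)\ge d^t$. Therefore

$$U(s_t+d^t)\le U(Q(w)+g_R(w))=Rw\le RU(s_t)+Rw_t(R).$$

Multiply by $\beta^t$ and sum.

(ii) Fix an integer $N\ge1$. Put $R=2^N$, $\delta=2^{-N}$ and $D_t=\{w\ge0:g_R(w)<d^t/N\}$. Note that $D_t\subset D_{t+1}$. Since

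$$g_{R^N}(w)=\sum_{i=0}^{N-1}g_R(R^iw),$$

each $w\in E_t(R^N)$ has a multiple $R^iw$ in $D_t$. Thus $\sup D_t\ge w_t(R^N)$. By Lemma 1, every tail of the series $\sum_t\beta^t\sup D_t$ is infinite.

We claim that beyond any given date there are a finite set of dates $I_N$ and numbers $z_t\in D_t$ with

$$\beta\delta\le\sum_{t\in I_N}\beta^tz_t\le2\delta.$$

First choose them so that the sum is at least $\delta$. If no term exceeds $\delta$, stop at the first partial sum that reaches $\delta$. If some term $\beta^tz$ exceeds $\delta$, keep only this $z$ and move it to the first date $t'$ with $\beta^{t'}z\le\delta$. The claim follows.

For $t\in I_N$ put $s_t=Q(z_t)$. Since $z_t\in D_t$, we have $U(s_t+d^t/N)\ge Rz_t$. Hence

$$\sum_{t\in I_N}\beta^tU(s_t)\le2^{1-N},\qquad\sum_{t\in I_N}\beta^tU(s_t+d^t/N)\ge\beta.$$

Do this for $N=1,2,\dots$ with disjoint sets $I_N$, and put $s_t=0$ at all other dates. Then $\sum_t\beta^tU(s_t)\le2$, while $\sum_t\beta^tU(s_t+\varepsilon d^t)=\infty$ for every $\varepsilon>0$. Finally let

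$$c_t=\exp\big(-\max\{Q(t),s_0,\dots,s_t\}\big).$$

This sequence is nonincreasing and tends to $0$. The first part of (2) follows from $-u(c_t)\le t+\sum_{r\le t}U(s_r)$, and the second from $c_t\le e^{-s_t}$.

Q.E.D.

## 4 Sufficient Conditions for Continuity

**Theorem 1** *Assume that (i) condition (C) holds, or that (ii) $n=1$. Then $V$ is continuous for every technology in $\mathcal T(n,d)$.*

**Proof:** By Proposition 1, we need only prove lower semi-continuity at a point $x_0$ where $V(x_0)$ is finite. Let $(x_t)$ be optimal from $x_0$, and let $c_t=\psi(x_t,x_{t+1})>0$.

(i) Let $0<\alpha<1$. By (A3) the path $(\alpha^{d^t}x_t)$ is feasible, and

$$\liminf_{x\to x_0}V(x)\ge V(\alpha x_0)\ge\sum_t\beta^tu(\alpha^{d^{t+1}}c_t).\tag{3}$$

When $\alpha^d\ge1/e$, the term of index $t$ lies between $\beta^tu(e^{-d^t}\min\{1,c_t\})$ and $\beta^t\max\{0,u(c_t)\}$. Both bounds are summable, by (A4) and Proposition 2(i). By dominated convergence, the right side of (3) tends to $V(x_0)$ as $\alpha\to1$.

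(ii) Let $V_*$ be the lower semi-continuous envelope of $V$. Since $V$ is nondecreasing, $V_*(0)=V(0)$ and $V_*(x)=\sup_{x'<x}V(x')$ for $x>0$. All the $V(x_t)$ are finite. Put $\Delta_t=V(x_t)-V_*(x_t)$.

The Bellman equation, the lower semi-continuity of $\Gamma$ and the continuity of $F$ give

$$V_*(x_t)\ge F(x_t,x_{t+1})+\beta V_*(x_{t+1}).$$

Thus $\Delta_0\le\beta^t\Delta_t$ for all $t$. Also $\beta^tV(x_t)\to0$, since this is the tail of a convergent series. There are three cases.

- If some $x_t=0$, then $\Delta_t=0$.
- If $x_{t+1}<x_t$ infinitely often, then along those dates $\beta^t\Delta_t\le\beta^t(V(x_t)-V(x_{t+1}))\to0$.
- Otherwise there is $N$ with $x_t\ge x_N>0$ for $t\ge N$. Then $\beta^t\Delta_t\le\beta^t(V(x_t)-V(x_N/2))\to0$ by (A5).

In each case $\Delta_0=0$.

Q.E.D.

**Remark 1** *Part (ii) does not use (A3). It holds whatever the returns to scale.*

## 5 Models with a Prescribed Value Function

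**Theorem 2** *Assume that $n\ge2$ and that (C) fails. Let $K\subset(0,\infty)^n$ be non-empty and compact, and let $W:K\to\mathbb R$ be bounded, nondecreasing and u.s.c. Then there is a bounded technology in $\mathcal T(n,d)$ such that $V-W$ is constant on $K$.*

The idea is to build a chain of activities which delivers the sequence $(c_t)$ of Proposition 2(ii), so that any shortage of capital along the chain gives utility $-\infty$. The difficulty is that free disposal normally lets the planner cure a small shortage by discarding capital and entering the chain at a later link. This is what happens in the proof of Theorem 1(ii). With two goods we can make the input vectors of nearby links incomparable, by letting the goods take turns at being scarce. The shortage can then be cured only at a very distant link, where consumption is very low.

We construct the technology, prove three lemmas, and then prove the theorem. After changing the unit of capital and adding a constant to $W$, we may assume

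$$K\subset[1,\infty)^n,\qquad-m\le W\le0\quad\text{for some }m>0.$$

### 5.1 The chain

Take $(c_t)$ from Proposition 2(ii). Redefine $c_0$ by $u(c_0)=-m$. For $t\ge1$ replace $c_t$ by $\min\{c_t,\bar c\}$, where $u(\bar c)=-m-m/\beta$. The sequence is still nonincreasing, tends to $0$, and satisfies (2).

Put $v_t=\sum_{r\ge0}\beta^ru(c_{t+r})$. The sequence $(v_t)$ is nonincreasing, and $v_0-v_1\ge u(c_0)-u(c_1)\ge m/\beta$. Thus

$$\beta v_1\le\beta v_0-m.\tag{4}$$

Let $\tau_0=0$ and $\tau_1=1$. For $j=0,1,\dots$, first choose $\varepsilon_j\in(0,1/2)$, no larger than the preceding ones, and then an integer $\tau_{j+2}>\tau_{j+1}$, so that

$$\beta^{\tau_{j+1}}u(2\varepsilon_j)\le v_1,\qquad c_s\le\varepsilon_j\quad\forall s\ge\tau_{j+2}.\tag{5}$$

The blocks $B_j=\{t:\tau_j\le t<\tau_{j+1}\}$ partition the dates, and $B_0=\{0\}$.

Put $h_{-1}=1$ and $h_t=\varepsilon_jh_{t-1}$ for $t\in B_j$. Let $H_j=\min\{h_r:r<\tau_{j+2}\}$. Then define, block after block,

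$$k_t=\varepsilon_j^{\,\tau_{j+1}-t}\,H_j\,\min\big(\{1\}\cup\{k_s:0\le s<\tau_j\}\big),\qquad t\in B_j.$$

For $t\in B_j$ these definitions give $k_t\le h_t\le\varepsilon_j$ and

$$h_t\le\varepsilon_jh_s\quad(s<t),\qquad k_t\le\varepsilon_jk_s\quad(t<s<\tau_{j+1}),\tag{6}$$

$$k_t\le\varepsilon_jH_j,\qquad k_t\le\varepsilon_jH_jk_s\quad(s<\tau_j).\tag{7}$$

For $t\in B_j$ let

$$a_t=\begin{cases}(h_t,k_t,0,\dots,0)&\text{if $j$ is even},\\(k_t,h_t,0,\dots,0)&\text{if $j$ is odd}.\end{cases}$$

The good whose coordinate is $k_t$ is the *scarce good* of block $j$. For $z\in[0,1]$ let

$$b(z)=\big((1+z)h_0,\ (2-z)k_0,\ 0,\dots,0\big).$$

The input sets of the chain are $A_0=\{b(z):0\le z\le1\}$ and $A_t=\{a_t\}$ for $t\ge1$. Every $a\in A_t$ satisfies $a_t\le a\le2a_t\le\mathbf 1$.

### 5.2 The technology

For $a\in\mathbb R^n_+\setminus\{0\}$ and $t\ge0$ define the intensities

$$\ell_a(x)=\min\Big\{1,\min_{i:\,a^i>0}\frac{x^i}{a^i}\Big\},\qquad\lambda_t(x)=\max_{a\in A_t}\ell_a(x).$$

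We have

$$\lambda_t(x)\le\ell_{a_t}(x)\le\frac{\|x\|}{h_t},\qquad\lambda_t(\mu a)=\mu\quad(a\in A_t,\ 0\le\mu\le1).\tag{8}$$

For $t=0$, the equality holds because the increasing linear form $x^1/h_0+x^2/k_0$ is constant on $A_0$.

Let $\Lambda=\{(\xi,z)\in K\times[0,1]:-mz\le W(\xi)\}$. This set is compact because $W$ is u.s.c. We define $\Gamma(x)$ as the union of the intervals $[0,y]$, where $y$ runs over the following *output vectors*:

| Activity | Output vector |
|---|---|
| storage | $(\min\{\varepsilon_0,\Vert x\Vert\},0,\dots,0)$ |
| link $s$, for $s\ge0$ | $\lambda_s(x)^d\,a_{s+1}$ |
| entry $(\xi,z)\in\Lambda$ | $\ell_\xi(x)^d\,b(z)$ |

Consumption is $\psi(x,y)=\min\{p(x),\chi(y)\}$, where

$$p(x)=\max\Big\{\min\{1,\|x\|\},\ \sup_{s\ge0}c_s\lambda_s(x)\Big\}$$

and $\chi(y)\in[c_0,1]$ is defined by

$$u(\chi(y))=-m\,\min\{1,\max\{0,\ y^1/h_0-1\}\}.$$

In particular $F\le0$ and $u(\chi(b(z)))=-mz$.

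**Lemma 2** *This technology is bounded and belongs to $\mathcal T(n,d)$.*

**Proof:** We have $\Gamma(x)\subset[0,\mathbf 1]$, $\psi\le1$, $\Gamma(0)=\{0\}$ and $p(0)=0$. So the technology is bounded and (A4) holds.

For fixed $x$, the output vectors together with $0$ form a compact set, since $\Lambda$ is compact and $a_s\to0$. Hence $\Gamma(x)$ is compact. As functions of $x$, the output vectors are equicontinuous. Indeed, those of the entry activities have a common Lipschitz constant, and those of the links are continuous and tend uniformly to $0$. Hence $\Gamma$ is continuous for the Hausdorff distance. The function $p$ is continuous because $c_s\to0$, and $\chi$ is continuous. This proves (A1).

Each function $\varphi$ among $\min\{\varepsilon_0,\|\cdot\|\}$, $\ell_\xi$, $\lambda_s$ and $p$ is nondecreasing and satisfies $\varphi(\alpha x)\ge\alpha\varphi(x)$ for $0<\alpha\le1$. Also $\chi$ is nonincreasing and $\alpha\ge\alpha^d$. This gives (A2) and (A3).

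Finally, storing forever from $x\neq0$ yields consumption at least $\min\{c_0,\varepsilon_0,\|x\|\}$ at each date. This gives (A5).

Q.E.D.

### 5.3 The value function

The next lemma says that the planner must either follow the chain in order or accept very low consumption in the next period.

**Lemma 3** *Let $t\in B_j$, $a\in A_t$, $\mu\in[0,1]$ and $0\le x\le\mu a$. Then:*

*(i) $\lambda_s(x)\le2\varepsilon_j$ for all $s<\tau_{j+2}$ with $s\ne t$;*

*(ii) $p(x)\le\max\{\mu c_t,2\varepsilon_j\}$;*

*(iii) every $y\in\Gamma(x)$ satisfies $y\le\mu^da_{t+1}$ or $p(y)\le2\varepsilon_j$.*

**Proof:** Let $i$ be the scarce good of block $j$. We have $\|x\|\le2h_t\le2\varepsilon_j$ and $x^i\le2k_t$.

(i) If $s<t$, then $\lambda_s(x)\le2h_t/h_s$. If $t<s<\tau_{j+1}$, then $a_s^i=k_s$, so $\lambda_s(x)\le2k_t/k_s$. If $s\in B_{j+1}$, then $a_s^i=h_s\ge H_j$, so $\lambda_s(x)\le2k_t/H_j$. By (6) and (7), each of these bounds is at most $2\varepsilon_j$.

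(ii) In the definition of $p(x)$, the term $s=t$ is at most $\mu c_t$ by (8). The other terms are at most $2\varepsilon_j$, by (i), by (5) and by the bound on $\|x\|$.

(iii) Since $p$ is nondecreasing, we may assume that $y$ is an output vector.

*Link $t$.* By (8), $y\le\mu^da_{t+1}$.

*Storage.* Here $y^2=0$, so $\lambda_r(y)=0$ for all $r$. Thus $p(y)\le\|x\|\le2\varepsilon_j$.

*Link $s$ with $s\ge\tau_j$, $s\ne t$.* The date $s+1$ lies in a block $B_{j'}$ with $j'\ge j$. Applying (ii) to $y=\lambda_s(x)^da_{s+1}$ gives

$$p(y)\le\max\{\lambda_s(x)^dc_{s+1},\,2\varepsilon_{j'}\}.$$

This is at most $2\varepsilon_j$, by (i) if $s<\tau_{j+2}$ and by (5) otherwise.

*Link $s$ with $s<\tau_j$, or an entry activity.* For such a link, $a_s^i\ge k_s$, so $\lambda_s(x)\le2k_t/k_s$. For an entry activity, $\xi^i\ge1$, so $\ell_\xi(x)\le2k_t$. In both cases (7) shows that the intensity is at most $2\varepsilon_jH_j$. Hence $\|y\|\le2\varepsilon_jH_j$. By (8), $\lambda_r(y)\le2\varepsilon_j$ for $r<\tau_{j+2}$. For the remaining $r$ we have $c_r\le\varepsilon_j$. Thus $p(y)\le2\varepsilon_j$.

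Q.E.D.

**Lemma 4** *Let $a\in A_s$, $\mu\in[0,1]$ and $0\le x\le\mu a$. Then $V(x)\le v_0$. If $s\ge1$ or $\mu<1$, then $V(x)\le v_1$.*

**Proof:** Let $(x_r)$ be feasible with $x_0=x$. Recall that $F(x_r,x_{r+1})\le u(p(x_r))\le0$. Denote by $j(r)$ the index of the block containing $s+r$.

Suppose that $\min\{p(x_r),p(x_{r+1})\}\le2\varepsilon_{j(r)}$ for some $r$, and write $j=j(r)$. Since $r+1\le\tau_{j+1}$, the utility of the path is at most $\beta^{\tau_{j+1}}u(2\varepsilon_j)$. By (5), this is at most $v_1$.

Suppose that there is no such $r$. By induction, Lemma 3(iii) gives $x_r\le\mu^{d^r}a_{s+r}$ for all $r\ge1$. Lemma 3(ii) then gives $p(x_r)\le\mu^{d^r}c_{s+r}$ for all $r\ge0$. The utility of the path is at most

$$\sum_r\beta^ru(\mu^{d^r}c_{s+r})\le v_s.$$

If $s=0$ and $\mu<1$, this series equals $-\infty$ by (2). Since $v_s\le v_1\le v_0$ for $s\ge1$, both assertions follow.

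Q.E.D.

**Proof of Theorem 2:** Let $x\in K$. We show that $V(x)=W(x)+\beta v_0$. Note that $p(x)=1$, so that $F(x,y)=u(\chi(y))$.

Let $z=-W(x)/m$. Then $(x,z)\in\Lambda$, and the path $(x,b(z),a_1,a_2,\dots)$ is feasible. Its first return is $W(x)$. Since $\chi\ge c_0$, the following consumptions are at least $c_0,c_1,\dots$. Hence $V(x)\ge W(x)+\beta v_0$.

For the converse we prove, for each $y\in\Gamma(x)$,

$$F(x,y)+\beta V(y)\le W(x)+\beta v_0.\tag{9}$$

By (4), inequality (9) holds whenever $V(y)\le v_1$.

If $y$ lies below the storage output, then $p(y)\le\varepsilon_0$, and $V(y)\le u(\varepsilon_0)\le v_1$ by (5). If $y$ lies below the output of a link, or of an entry activity with $\ell_\xi(x)<1$, then $V(y)\le v_1$ by Lemma 4.

There remains the case $y\le b(z)$, where $(\xi,z)\in\Lambda$ and $\xi\le x$.

- Suppose $F(x,y)\le-mz$. Then $F(x,y)\le W(\xi)\le W(x)$, and $V(y)\le v_0$ by Lemma 4. So (9) holds.
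- Suppose $F(x,y)>-mz$. Then $z>0$ and $y^1<(1+z)h_0$. Choose $z'\in[0,z)$ with $y^1<(1+z')h_0$. We also have $y^2\le(2-z)k_0<(2-z')k_0$. Hence $y\le\mu b(z')$ for some $\mu<1$. By Lemma 4, $V(y)\le v_1$, and (9) holds again.

Q.E.D.

Theorems 1 and 2 show that, for $n\ge2$, condition (C) is necessary and sufficient for all value functions of $\mathcal T(n,d)$ to be continuous. Its failure also affects the optimal policy and the usual algorithm, although $T^N0\to V$ pointwise by Theorem 4 of [12].

**Corollary 1** *Assume that $n\ge2$ and that (C) fails. Let $K=[1,2]^n$ and $M>0$. There is a bounded technology in $\mathcal T(n,d)$ such that:*

*(i) the discontinuities of $V$ are dense in $K$;*

*(ii) $\sup_K|T^Nf-V|\ge M$ for every continuous $f:\mathbb R^n_+\to\mathbb R\cup\{-\infty\}$ and every $N$;*

*(iii) the optimal policy correspondence is not upper semi-continuous.*

**Proof:** Enumerate the rationals of $(1,2)$ as $q_1,q_2,\dots$. Apply the construction to

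$$W(x)=-4M\sum_{i:\ q_i>x^1}2^{-i},$$

which is bounded, nondecreasing and u.s.c. Statement (i) is clear. The jump of $V$ across $x^1=q_1$ is $2M$. The operator $T$ preserves continuity, by Berge's theorem applied to $\exp(F+\beta f)$. This gives (ii).

Let $x_\nu\to x$ in $K$, with $x_\nu^1<x^1=q_1$. By the proof of Theorem 2, $y_\nu=b(-W(x_\nu)/m)$ is optimal at $x_\nu$. The $y_\nu$ converge to some $y\in A_0$, and

$$F(x,y)+\beta V(y)\le W(x)-2M+\beta v_0<V(x).$$

So the policy correspondence, which is compact-valued, does not have a closed graph. This gives (iii).

Q.E.D.

**Remark 2** *In these models $V$ has the continuous minorant $\Phi(x)=u(\min\{c_0,\varepsilon_0,\|x\|\})/(1-\beta)$, which is finite for $x\ne0$. So the requirement $\beta^t\Phi(x_t)\to0$ cannot be deleted from (H11).*

**Remark 3** *Condition (C) is necessary for the class, not for an individual model. Our technologies are non-convex and have infinitely many activities, and we do not bound the ratio of consumption to capital near the origin. Non-convexity cannot be avoided. If the graph of $\Gamma$ is convex and $F$ is concave, then $V$ is concave, and a finite concave function on a polytope is lower semi-continuous [5]. With (A5) and Proposition 1, this makes $V$ continuous.*

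**Comparison with earlier results**

Continuous value functions with returns unbounded below are obtained by Alvarez and Stokey [1] for homogeneous models. Rincón-Zapatero and Rodríguez-Palmero [18] and Martins-da-Rocha and Vailakis [15] use local contractions, and Le Van and Vailakis [13] extend the approach of [12] to recursive utility. Kamihigashi [9] studies the Bellman equation without topological assumptions. Ma, Stachurski and Toda [14] transform the problem into a bounded one, and Bloise, Le Van and Vailakis [2] proceed by truncation. These works give sufficient conditions. To our knowledge, neither an exact condition such as (C) nor a statement such as Theorem 2 was available.

Dutta and Mitra [4] show that the reduced one-period return can be discontinuous. Here it is continuous, and the discontinuity of $V$ comes from the infinite horizon. Constructing a model with a prescribed solution goes back to Boldrin and Montrucchio [3], and Mitra and Sorger [16] characterize the pairs of policy and value functions of convex models. In our problem $u$, $\beta$ and $d$ are given, and only the technology may be chosen.

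Several ideas are borrowed. The scaling in (3) extends the one in Theorem 3(ii) of [12], and similar perturbations are used to derive transversality conditions (Kamihigashi [8]). Seeking the exact condition on utility under which a conclusion holds in all models follows Kramkov and Schachermayer [10]. For $d=1$, (C) is a $\Delta_2$-condition, and the block argument of Proposition 2(ii) is of a kind familiar in the theory of Orlicz spaces [11, 17].

## 6 Examples and Applications

In Examples 1 and 2 we take $n\ge2$.

### 6.1 Example 1: non-increasing returns

Let $d=1$. Parts (a) and (c) of (H10) then hold throughout $\mathcal T(n,1)$. The function $u(c)=e-e^{1/c}$ is smooth, increasing and strictly concave, and $u(c/2)/u(c)\to\infty$ as $c\to0$. So Theorem 2 applies for every $\beta$. Part (b) of (H10) therefore cannot be dropped, and (C) is exactly the restriction on $u$ that can replace it in this class.

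### 6.2 Example 2: power utility with a negative exponent

Let $u(c)=(c^\theta-1)/\theta$ with $\theta<0$. Then $u(c/2)/u(c)\to2^{-\theta}$, so (C) holds for $d=1$. On the other hand $Q(w)=\ln(1+|\theta|w)/|\theta|$, so $g_R\le(\ln R)/|\theta|$. The integral in (C) diverges for all $d>1$ and all $\beta$. For these utility functions, the restriction to non-increasing returns in (H10) cannot be relaxed to any degree $d>1$.

### 6.3 Example 3: logarithmic utility

Let $u=\ln$. Then $g_R(w)=(R-1)w$, and (C) holds if and only if $\beta d<1$. In this case we can give a complete description.

**Theorem 3** *Let $u=\ln$, and let $K\subset(0,\infty)^n$ be non-empty and compact. A function $W:K\to\mathbb R$ is the restriction of the value function of a technology in $\mathcal T(n,d)$ if and only if:*

*(i) when $\beta d<1$: $\;W(x)\ge W(\xi)+L\ln\ell_\xi(x)$ for all $x,\xi\in K$, where $L=d/(1-\beta d)$;*

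*(ii) when $\beta d\ge1$ and $n=1$: $\;W$ is nondecreasing and continuous;*

*(iii) when $\beta d\ge1$ and $n\ge2$: $\;W$ is bounded, nondecreasing and u.s.c.*

*In each case the technology may be taken bounded.*

**Proof:** Multiplying $\psi$ by a positive constant adds an arbitrary constant to $V$. So it suffices to realize $W$ up to a constant. We may assume $K\subset[1,\infty)^n$. Statement (iii) follows from Section 2 and Theorem 2.

(i) Let $\alpha=\ell_\xi(x)$. Then $x\ge\alpha\xi$, and (3) gives $V(x)\ge V(\xi)+\sum_t\beta^td^{t+1}\ln\alpha$. This proves necessity.

Conversely, the inequality implies that $W$ is bounded, and we may assume $W\ge0$. Put

$$\varphi(x)=\max\Big\{\min\{1,\|x\|\},\ \sup_{\xi\in K}e^{W(\xi)/L}\ell_\xi(x)\Big\}.$$

This function is Lipschitz, bounded, nondecreasing, positive away from $0$, and equal to $e^{W/L}$ on $K$. For $0\le\alpha\le1$ it satisfies $\varphi(\alpha x)\ge\alpha\varphi(x)$ and $\varphi(\alpha\mathbf 1)=\alpha\varphi(\mathbf 1)$. Take

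$$\Gamma(x)=\big[0,\ (\varphi(x)/\sup\varphi)^d\,\mathbf 1\big],\qquad\psi(x,y)=\varphi(x)^d.$$

This technology is bounded and satisfies (A1)–(A4). The largest feasible path is optimal. Along it, from $x_0\ne0$, we have $\ln\varphi(x_{t+1})=d\ln\varphi(x_t)+C$ for a constant $C$. Since $\beta d<1$, summation gives $V=L\ln\varphi+C'$ with $C'$ finite. Thus (A5) holds and $V=W+C'$ on $K$.

(ii) Necessity follows from (A2) and Theorem 1(ii). For the converse, assume $-m\le W\le0$ with $m>0$. Extend $W$ continuously to $[0,\infty]$, affinely on the gaps of $K$ and by constants outside $[\min K,\max K]$. The function

$$\omega(\varepsilon)=\sup_{x>0}\,[W(e^\varepsilon x)-W(x)]$$

is nondecreasing, is at most $m$, and tends to $0$ with $\varepsilon$. Note that $d>1$. Choose $\delta_j>0$ decreasing to $0$, with $\delta_0\le(d-1)m$ and $\omega(\delta_j)\le m2^{-j-1}$ for $j\ge0$.

Since $\beta d\ge1$, there are disjoint finite sets of dates $I_j$ and numbers $\eta_t\in[0,\delta_j]$, $t\in I_j$, such that

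$$\beta^t\le2^{-j}\ \ (t\in I_j),\qquad\beta\sum_{t\in I_j}(\beta d)^t\eta_t=m2^{-j}.$$

Put $\eta_t=0$ at all other dates. Then $\sum_t(\beta d)^t\eta_t<\infty$ and $\sum_td^t\eta_t=\infty$. Let

$$Z=[0,m]\cup\bigcup_{t\ge0}\,[md^t,(m+\eta_t)d^t],\qquad\zeta(s)=|Z\cap(-\infty,s]|.$$

The intervals forming $Z$ have disjoint interiors. The function $\zeta$ is nondecreasing, $1$-Lipschitz and unbounded.

For $s\ge m$ put $J(s)=\sum_t\beta^t\zeta(d^ts)$. Since $\zeta(md^t)=m+\sum_{r<t}d^r\eta_r$, the number $J(m)$ is finite. Since $J$ is nondecreasing and $J(ds)\le J(s)/\beta$, it is finite everywhere. Given $\varepsilon>0$, let $j$ be the first index with $\delta_j\le\varepsilon$. Then

$$\beta\,[J(m+\varepsilon)-J(m)]\ge\beta\sum_t(\beta d)^t\min\{\varepsilon,\eta_t\}\ge m2^{-j}\ge\omega(\varepsilon).\tag{10}$$

Now take $\Gamma(x)=[0,\min\{x^d,e^{-m}\}]$, $\psi(0,0)=0$, and for $x>0$

$$\ln\psi(x,y)=\min\{-\zeta(-\ln x),\ W(e^{-m}x/y)\},$$

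with $x/0=\infty$. This technology is bounded. It satisfies (A1), because $\zeta(s)\to\infty$, and (A2). It satisfies (A3) because $\zeta$ is $1$-Lipschitz and $\alpha x/(\alpha^dy)\ge x/y$.

If $x=e^{-s}$ with $s\ge m$, the minimum equals $-\zeta(s)$ whatever $y$ is. The largest path is then optimal, and $V(e^{-s})=-J(s)$. Since $V$ is nondecreasing, (A5) holds. Also $V(0)=-\infty$. For $x\in K$, write $y=e^{-m-\varepsilon}$ in the Bellman equation. By (10),

$$V(x)=\sup_{\varepsilon\ge0}\,[W(e^\varepsilon x)-\beta J(m+\varepsilon)]=W(x)-\beta J(m).$$

Q.E.D.

**Remark 4** *Necessity in (i) is the analogue, in logarithmic coordinates, of the classical fact that a value function is Lipschitz when the discount factor times the Lipschitz constant of the dynamics is below one [7]. With bounded Lipschitz returns, crossing that threshold still leaves Hölder continuity (see [6]). With logarithmic utility, every modulus of continuity is lost at $\beta d=1$ with one capital good, and continuity itself is lost with two.*
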